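\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oz}{\mathcal{O}}
\newcommand{\Pent}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\fin}{f_{\mathrm{in}}}
\newcommand{\fout}{f_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{On the Amount of Noncausal State Information Needed by the Two-User Gaussian Multiple Access Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Vishwanath and Arapostathis showed that additive interference does not reduce the feedback capacity region of the two-user Gaussian multiple access channel (MAC) if both transmitters know the whole interference sequence in advance. This paper finds how much advance knowledge is needed. The transmitters observe the interference only strictly causally, and before transmission they receive a common, message-independent description of it of rate $H$. For i.i.d.\ Gaussian interference of any positive variance, the interference-free region is retained if and only if $H$ is at least the interference-free sum capacity. For arbitrary interference, the capacity region is the interference-free region cut by $R_1+R_2\le H$.

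For Gaussian interference and every $H$, the capacity region is found to within $1/8$ bit in total rate. Just below the threshold the loss in sum capacity is quadratic, and its coefficient is determined. When the transmitters also receive private descriptions, the no-loss condition and the arbitrary-interference capacity are determined for the sum rate.
\end{abstract}

\section{Introduction}
Ozarow \cite{Ozarow} found the feedback capacity region of the two-user Gaussian MAC by extending the Schalkwijk--Kailath (SK) scheme \cite{SK}. For a single user, Costa \cite{Costa} showed that Gaussian interference known in advance to the transmitter is harmless, and Merhav and Weissman \cite{MW} obtained the same rate with feedback by precancelling the interference inside the SK scheme. Wu, Vishwanath and Arapostathis \cite{WVA} combined these ideas. They proved that Ozarow's whole region remains achievable when both transmitters know the interference noncausally. Related results appear in \cite{LiuElia,Rosenzweig}, and an extension to state estimation appears in \cite{Xia}.

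The coding theorem of \cite{WVA} assumes exact knowledge of future interference. Weaker forms of state information have been studied separately. Rate-limited descriptions go back to Heegard and El Gamal \cite{HEG}. Helpers that describe the entire noise of a single-user channel are treated in \cite{LM}, and with feedback in \cite{LWY}. MACs with strictly causal state information are treated in \cite{LS,LSY,ZPS}. To our knowledge, these works do not determine how much of the future the transmitters must know for the conclusion of \cite{WVA} to hold.

\subsection{Contributions}
We keep the channel of \cite{WVA} and weaken the state information. Each transmitter sees the past outputs, the past states, and a finite-rate description of the state sequence. The receiver has no state information. Let $(R_1^*,R_2^*)$ be Ozarow's sum-capacity point and $C^*=R_1^*+R_2^*$. We prove the following.
\begin{itemize}
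\item With a common description of rate $H$ and a Gaussian state, the conclusion of \cite{WVA} holds if and only if $H\ge C^*$. The threshold is the same for every positive state variance.
\item With a common description and an arbitrary state sequence, the capacity region is Ozarow's region cut by $R_1+R_2\le H$.
\item With a common description and a Gaussian state, explicit inner and outer bounds are within $1/8$ bit for all parameters. They give the exact leading term of the sum-capacity loss as $H\uparrow C^*$.
\item With private descriptions only and a Gaussian state, the sum capacity is $C^*$ if and only if transmitter $j$ receives rate at least $R_j^*$, for $j=1,2$. We also find the sum capacity for an arbitrary state.
\end{itemize}
We do not find the exact region for a Gaussian state with $0<H<C^*$, or the whole region with private descriptions.

Several tools are borrowed. That precancellation depends on the future through a single real number was noted in \cite{MW}. The all-pass view of SK schemes is due to Elia \cite{Elia}, and modular reduction is the standard way to handle arbitrary interference \cite{ESZ}. Our helper describes a few numbers very accurately, as in \cite{LM}. Below the threshold it acts as a source code with feedforward \cite{Pradhan,MW}. The converse uses dependence balance \cite{HW} and the doubling argument of \cite{GN}, which were combined for Gaussian MACs in \cite{SGK,GK}. It bounds the correlation between input and state by the description rate, as is done for the noise in \cite{LWY}, and uses a transport argument in the spirit of \cite{PW}.

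\subsection{Organization}
Section~\ref{sec:def} gives the model and Section~\ref{sec:results} states the results. The coding schemes are in Section~\ref{sec:code}. The converses and the remaining proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:conclude} concludes.

\section{Notations and Preliminaries}\label{sec:def}
\subsection{Notation}
Rates are in nats unless stated otherwise, and $C(x)=\frac12\ln(1+x)$. We write $A^k=(A_1,\dots,A_k)$, $[x]^+=\max(x,0)$ and $R=R_1+R_2$. Differential entropy is $h$, and $\preceq$ is the positive semidefinite order. For a real $2\times2$ matrix $K\succeq0$ let
\[
v(K)=K_{11}+2K_{12}+K_{22},\qquad v_1(K)=\min_{\kappa\in\mathbb R}\,(K_{11}-2\kappa K_{12}+\kappa^2K_{22}),
\]
and define $v_2(K)$ symmetrically. These functions are upper semicontinuous and nondecreasing in $K$.

\subsection{Models and definitions}
The channel is
\[
Y_k=X_{1,k}+X_{2,k}+S_k+Z_k,\qquad k=1,\dots,n,
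\]
with i.i.d.\ noise $Z_k\sim\mathcal N(0,N)$, $N>0$. The messages $W=(W_1,W_2)$ are uniform, and $W_1,W_2,S^n,Z^n$ are independent. The state is called \emph{Gaussian} if it is i.i.d.\ $\mathcal N(0,Q)$ with $0<Q<\infty$.

\begin{defn}
A code with description rates $H_0,H_1,H_2\in[0,\infty]$ consists of:
\begin{enumerate}
\item descriptions $J_0,J_1,J_2$, where $J_i$ is a function of $S^n$ with at most $e^{nH_i}$ values ($J_i=S^n$ is allowed if $H_i=\infty$);
\item inputs $X_{j,k}$ that are functions of $(W_j,J_0,J_j,S^{k-1},Y^{k-1})$ and satisfy $\sum_k\E X_{j,k}^2\le nP_j$, where $P_1,P_2>0$;
\item a decoder that estimates $W$ from $Y^n$.
\end{enumerate}
\end{defn}

\begin{defn}
The capacity region is the closure of the set of rate pairs attained by codes whose average error probability tends to zero. For an \emph{arbitrary} state, the power constraints must hold for every state sequence in $\mathbb R^n$, and the error probability must tend to zero uniformly over these sequences.
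\end{defn}

When $(H_0,H_1,H_2)=(H,0,0)$, the capacity region is denoted by $\CC_Q(H)$ for a Gaussian state and by $\CC_{\rm arb}(H)$ for an arbitrary state. The Gaussian model of \cite{WVA} is the case $H=\infty$.

Let $\KK=\{K\succeq0:K_{11}\le P_1,\ K_{22}\le P_2\}$, and let $\Pent(K)$ be the set of nonnegative pairs with
\begin{equation}\label{eq:pent}
R_1\le C(v_1(K)/N),\qquad R_2\le C(v_2(K)/N),\qquad R_1+R_2\le C(v(K)/N).
\end{equation}
Ozarow's region \cite{Ozarow}, the feedback capacity region without state, is $\Oz=\bigcup_{K\in\KK}\Pent(K)$. Raising $K_{jj}$ strictly raises $v_j$ and $v$ and does not lower $v_{3-j}$. Hence, for $K\in\KK$,
\begin{equation}\label{eq:pareto}
\text{if $\Pent(K)$ contains a Pareto-optimal point of $\Oz$, then $K_{11}=P_1$ and $K_{22}=P_2$.}
\end{equation}
For such a matrix with correlation coefficient $\rho$, we have $v_j=P_j(1-\rho^2)$ and $v=P_1+P_2+2\rho\sqrt{P_1P_2}$. There is a unique $\rho^*\in(0,1)$ at which the first two bounds in \eqref{eq:pent} add up to the third. Call the corresponding matrix $K^*$, and the three bounds $R_1^*,R_2^*,C^*$. By monotonicity in $\rho$, the largest sum rate in $\Oz$ is $C^*$, and it is attained only by $K^*$ and $(R_1^*,R_2^*)$.

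\section{Main results}\label{sec:results}
The first theorem replaces the hypothesis of \cite{WVA} by a necessary and sufficient condition on the description rates.

\begin{thm}\label{thm:threshold}
Let the state be Gaussian, with any variance $Q>0$.
\begin{enumerate}
\item[(a)] A Pareto-optimal point of $\Oz$ belongs to $\CC_Q(H)$ if and only if $R_1+R_2\le H$. Moreover,
\[
\CC_Q(H)=\Oz\quad\Longleftrightarrow\quad H\ge C^*.
\]
\item[(b)] With description rates $(H_0,H_1,H_2)$, the sum capacity equals $C^*$ if and only if
\[
H_0+H_1\ge R_1^*,\qquad H_0+H_2\ge R_2^*,\qquad H_0+H_1+H_2\ge C^*.
\]
\end{enumerate}
\end{thm}

It is remarked in \cite{WVA} that the scheme given there needs advance knowledge at both transmitters. Part (b) shows that every scheme attaining $C^*$ in the present model needs it. Even if transmitter 1 knows $S^n$ exactly, transmitter 2 needs a description of rate $R_2^*$.

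For an arbitrary state, the capacity can also be found below the threshold.

\begin{thm}\label{thm:arb}
For every $H$,
\[
\CC_{\rm arb}(H)=\{(R_1,R_2)\in\Oz: R_1+R_2\le H\}.
\]
With an arbitrary state and description rates $(H_0,H_1,H_2)$, every pair with
\begin{equation}\label{eq:private}
(R_1,R_2)\in\Oz,\qquad R_j\le H_0+H_j\ \ (j=1,2),\qquad R_1+R_2\le H_0+H_1+H_2
\end{equation}
is in the capacity region, and the sum capacity is the largest $R_1+R_2$ allowed by \eqref{eq:private}.
\end{thm}

With a Gaussian state, power can make up for a shortage of description rate. Set $\fin(R)=\fout(R)=0$ for $R\le H$, and for $R>H$ set
\[
\fin(R)=\sqrt{e^{2R}-1}\;\frac{e^{-H}-e^{-R}}{1-e^{-H-R}},\qquad
\fout(R)=e^{-H}\Bigl(\sqrt{e^{2R}-1}-\sqrt{e^{2H}-1}\Bigr).
\]
Let $\RR(f)$ be the set of pairs for which some $K\in\KK$ satisfies
\begin{equation}\label{eq:region}
(R_1,R_2)\in\Pent(K),\qquad \sqrt{P_1-K_{11}}+\sqrt{P_2-K_{22}}\ge\sqrt Q\,f(R_1+R_2).
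\end{equation}

\begin{thm}\label{thm:bounds}
For every $Q>0$ and every $H$,
\[
\RR(\fin)\subseteq\CC_Q(H)\subseteq\RR(\fout).
\]
Every pair in $\RR(\fout)$ dominates a pair in $\RR(\fin)$ whose sum is smaller by at most $\frac12\log_2\frac{19}{16}<\frac18$ bit.
\end{thm}

The bounds coincide on $\{R_1+R_2\le H\}$, and everywhere if $H=0$. They also agree to leading order at the threshold. Regard $C^*$ as a function of $(P_1,P_2)$ and let $\beta_j=\partial C^*/\partial P_j$.

\begin{thm}\label{thm:quad}
Fix $P_1,P_2,N,Q>0$, and let $C_{\rm sum}(H)$ be the largest sum rate in $\CC_Q(H)$. Then $\beta_1,\beta_2>0$, and
\[
\lim_{H\uparrow C^*}\frac{C^*-C_{\rm sum}(H)}{(C^*-H)^2}=\frac{\beta_1\beta_2}{\beta_1+\beta_2}\cdot\frac{Q}{1-e^{-2C^*}}.
\]
\end{thm}

\section{Coding for the Gaussian MAC with a finite-rate state description}\label{sec:code}
Away from the sum-capacity point, the scheme of \cite{WVA} contains a Costa layer that uses the whole state sequence. We avoid this layer by reaching every point of $\Oz$ with at most three scalar SK recursions.

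A sequence $A^n$ is identified with the polynomial $A(z)=\sum_{k=1}^nA_kz^{k-1}$. Identities between signals are identities of power series modulo $z^n$, and $[\,\cdot\,]_n$ denotes truncation to degree less than $n$. The norm $\|\cdot\|$ is the Euclidean norm of the coefficients. A rational function is \emph{stable} if it has no pole in $|z|\le1$. Its norm then equals its root mean square on the unit circle. If $F$ is stable and $F(u)=0$ with $0<|u|<1$, then
\begin{equation}\label{eq:null}
[FA]_n(u)=O(|u|^n\|A\|).
\end{equation}
Indeed, write $F=(1-z/u)\tilde F$. The left side telescopes to $u^{n-1}$ times the coefficient of $z^{n-1}$ in $\tilde FA$, and that coefficient has modulus at most $\|\tilde F\|\|A\|$.

An arbitrarily small excess in power, or in a positive description rate, can be removed by appending a small fraction of idle channel uses. We use this without further comment.

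\subsection{Choice of the recursions}
Let $u_1,\dots,u_d$ be distinct reals with $0<|u_i|<1$, called \emph{modes}. Define $D$ and the nonzero numbers $\gamma_i$ by
\begin{equation}\label{eq:D}
D(z)=\prod_{i=1}^d\frac{1-z/u_i}{1-u_iz},\qquad 1-\frac1{D(z)}=\sum_{i=1}^d\frac{\gamma_iz}{z-u_i}.
\end{equation}
The expansion exists because $1-1/D$ has simple poles at the $u_i$, vanishes at $0$ and is bounded at infinity. On the unit circle $|D|=g:=\prod_i|u_i|^{-1}$, so $\|D-1\|^2=g^2-1$. Given a partition $I_1,I_2$ of the indices, define the stable functions
\[
F_j=\sum_{i\in I_j}\frac{\gamma_izD}{z-u_i},\qquad\text{so that}\quad F_1+F_2=D-1.
\]

\begin{lem}\label{lem:modes}
Let $(R_1,R_2)\in\Pent(K)$ with $R>0$. There are $d\le3$ modes and a partition such that $\prod_{i\in I_j}|u_i|=e^{-R_j}$ and $N\|F_j\|^2\le K_{jj}$ for $j=1,2$.
\end{lem}

\begin{IEEEproof}
If one rate is zero, give the other user the single mode $e^{-R}$. Now let both rates be positive, and put $g_j=e^{R_j}$, $x_j=1/g_j$ and $g=g_1g_2$.

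Replace $K$ by a matrix of least trace among those that satisfy \eqref{eq:pent} and have no larger diagonal entries. Its correlation coefficient $\rho$ may be taken in $[0,1)$. The three constraints cannot all be slack, since $K$ could then be scaled down. One individual constraint is tight, for otherwise a small increase of $\rho$ would make all three slack. The sum constraint is also tight. Otherwise, if $\rho>0$, a small decrease of $\rho$ would make all three slack. If $\rho=0$, then $g^2-1>(g_1^2-1)+(g_2^2-1)$ shows that an individual constraint is slack, and that user's power could be lowered.

After exchanging the users if necessary, we have
\[
v=N(g^2-1),\qquad v_1=N(g_1^2-1),\qquad v_2\ge N(g_2^2-1).
\]
Let $\kappa=K_{12}/K_{22}\ge0$. The identities $v=v_1+(1+\kappa)^2K_{22}$ and $1/v_2=1/K_{22}+\kappa^2/v_1$ give
\begin{equation}\label{eq:kappa}
K_{22}=\frac{Ng^2(1-x_2^2)}{(1+\kappa)^2},\qquad \frac{(1+\kappa)^2}{g_1^2}+\kappa^2\,\frac{g_2^2-1}{g_1^2-1}\le1.
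\end{equation}
The left side of the inequality increases with $\kappa$ and equals $1$ at $\kappa^*=(g_1^2-1)/(g_1g_2+1)$. Hence $\kappa\le\kappa^*$.

Give user 2 the mode $x_2$. We choose the modes of user 1 so that their factor $D_1$ of $D$ satisfies $D_1(x_2)=1+\kappa$. If $\kappa=\kappa^*$, the single mode $-x_1$ does this. Otherwise take the two modes $-a$ and $x_1/a$ with $x_1<a<1$, for which
\[
D_1(x_2)=\frac{1+x_2/a}{1+ax_2}\cdot\frac{1-ax_2/x_1}{1-x_1x_2/a}.
\]
This is continuous in $a$. It tends to $1+\kappa^*$ as $a\downarrow x_1$, and to a number less than $1$ as $a\uparrow1$. So some $a$ gives the value $1+\kappa$. The modes are distinct because $D_1(x_2)\ne0$.

The coefficient of the mode $x_2$ in \eqref{eq:D} is $\gamma=(1-x_2^2)/(1+\kappa)$. On the unit circle $z/(z-x_2)=\sum_{m\ge0}x_2^mz^{-m}$, and $F_2(0)=0$. By \eqref{eq:kappa},
\[
N\|F_2\|^2=\frac{Ng^2\gamma^2}{1-x_2^2}=K_{22},\qquad N\langle F_2,D-1\rangle=Ng^2\gamma=K_{22}+K_{12}.
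\]
Since $N\|D-1\|^2=v(K)$, it follows that $N\|F_1\|^2=K_{11}$.
\end{IEEEproof}

\subsection{Coding scheme for an arbitrary state}\label{sec:arb}
Let $(R_1,R_2)\ne(0,0)$ satisfy \eqref{eq:private}. Choose $K\in\KK$ with $(R_1,R_2)\in\Pent(K)$, and take the modes of Lemma~\ref{lem:modes}.

{\bf Before transmission.} Let $M_i=\lfloor|u_i|^{-n}/n\rfloor$. The message of user $j$ is a tuple $(w_i)_{i\in I_j}$ of integers $0\le w_i<M_i$. Its rate tends to $R_j$. For each $i\in I_j$, user $j$ is given a number $\tau_i$ that agrees with $S(u_i)$ modulo $1$ to within $|u_i|^n$. This takes $nR_j+O(1)$ nats. The excess rate $[R_j-H_j]^+$ is placed in the common description. By \eqref{eq:private}, the two excesses add up to at most $H_0$.

{\bf Initialization.} User $j$ sets, for $i\in I_j$,
\begin{equation}\label{eq:init}
\theta_i=(w_i/M_i-\tau_i)\bmod1,\qquad \xi_{i,1}=\gamma_i\theta_i.
\end{equation}

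{\bf Estimation recursion.} At time $k$, user $j$ sends $\sum_{i\in I_j}\xi_{i,k}$. Both users then learn $V_k:=\sum_i\xi_{i,k}+Z_k$, which equals $Y_k-S_k$, and update
\begin{equation}\label{eq:rec}
\xi_{i,k+1}=(\xi_{i,k}-\gamma_iV_k)/u_i.
\end{equation}
The receiver rounds $Y(u_i)$ to the nearest multiple of $1/M_i$, modulo $1$.

{\bf Analysis.} In series form, \eqref{eq:rec} reads $\xi_i=\gamma_i(zV-u_i\theta_i)/(z-u_i)$. Summing over $i$ and using \eqref{eq:D} gives
\[
V=DZ+V_\theta,\qquad V_\theta=-\sum_i\frac{\gamma_iu_i\theta_iD}{z-u_i}.
\]
The function $V_\theta$ is stable, and $V_\theta(u_i)=\theta_i$ by \eqref{eq:D}. So $(zV_\theta-u_i\theta_i)/(z-u_i)$ is stable too. Since $\theta\in[0,1)^d$,
\begin{equation}\label{eq:power}
\Bigl\|\sum_{i\in I_j}\xi_i-[F_jZ]_n\Bigr\|=O(1)
\end{equation}
uniformly in the messages and the state. Thus user $j$ has power at most $K_{jj}+o(1)$. By \eqref{eq:null},
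\begin{equation}\label{eq:read}
[V]_n(u_i)=\theta_i+O\bigl(|u_i|^n(1+\|Z\|)\bigr).
\end{equation}
Hence $Y(u_i)=[V]_n(u_i)+S(u_i)$ equals $w_i/M_i$ modulo $1$, up to an error of the same order. A decoding error requires $1+\|Z\|\ge cn$ for a constant $c>0$. This event does not depend on the state, and its probability tends to zero because $\E\|Z\|^2=nN$. Thus \eqref{eq:private} is achievable.

\subsection{Hybrid coding below the threshold}\label{sec:hybrid}
We now prove the inner bound in Theorem~\ref{thm:bounds}. Suppose \eqref{eq:region} holds with $f=\fin$. The case $R\le H$ was just treated, so let $R>H$. Take the modes of Lemma~\ref{lem:modes} and put
\[
\delta=\frac{e^{-H}-e^{-R}}{1-e^{-H-R}}\in(0,1],\qquad b=e^{-R}D,\qquad B=\frac{b+\delta}{1+\delta b}.
\]
The function $b$ is a Blaschke product of degree $d$: it is stable, has modulus one on the unit circle, and has $d$ zeros inside. If $H>0$, then $\delta<1$ and the same is true of $B$. If $H=0$, then $B\equiv1$. In both cases
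\begin{equation}\label{eq:B}
B(0)=e^{-H},\qquad B(u_i)=\delta\quad\text{for every }i.
\end{equation}

{\bf Before transmission.} For $H>0$, let $\zeta_1,\dots,\zeta_d$ be the zeros of $B$. They are closed under conjugation, and $\prod_l|\zeta_l|=e^{-H}$. We may assume they are distinct. This fails for only finitely many $\delta$, and a slight decrease of $H$ costs arbitrarily little power.

If some $|S(\zeta_l)|>n$, the description declares failure and the users stay silent. This has vanishing probability, since $\E|S(\zeta_l)|^2=O(1)$. Otherwise the description gives the real and imaginary parts of $S(\zeta_l)$, rounded to multiples of $|\zeta_l|^n$ in a way that respects conjugation. A real zero needs one real number and a conjugate pair needs two. The total is $nH+O(\ln n)$ nats.

Let $q$ be the real polynomial of degree less than $d$ that takes the rounded values at the $\zeta_l$. For $H=0$, no description is sent and $q=0$.

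{\bf Transmission.} Both users compute
\[
U=[(S-q)/B]_n,\qquad X_0=[\delta(D-1)U]_n.
\]
Since $B(0)\ne0$ and $D(0)=1$, the symbol $X_{0,k}$ depends only on $q$ and $S^{k-1}$. The users run \eqref{eq:init}--\eqref{eq:rec} with $\tau_i=q(u_i)$. User $j$ adds $\lambda_jX_{0,k}$ to its input, where $\lambda_j$ is proportional to $\sqrt{P_j-K_{jj}}$ and $\lambda_1+\lambda_2=1$. They recover $V_k$ as $Y_k-S_k-X_{0,k}$. The decoder is unchanged.

{\bf Analysis.} Let $H>0$. Let $\ell_l$ be the Lagrange polynomials for the points $\zeta_l$, and put $q_0=\sum_lS(\zeta_l)\ell_l$. Then $\E\|q_0\|^2=O(1)$. The function $U_0=(S-q_0)/B$ is stable, and $|U_0|=|S-q_0|$ on the unit circle.

The only pole of $\ell_l/B$ in $|z|\le1$ is a simple pole at $\zeta_l$, so its $k$th coefficient is $O(|\zeta_l|^{-k})$. The weight of $\ell_l$ in $q_0-q$ is $O(|\zeta_l|^n)$. Therefore $\|U-[U_0]_n\|=O(1)$. As $\E\|(D-1)S\|^2=nQ(e^{2R}-1)$, we obtain
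\[
\E\|U\|^2=O(n),\qquad \E\|X_0\|^2\le nQ\delta^2(e^{2R}-1)+o(n)=nQ\fin(R)^2+o(n).
\]
For $H=0$ these bounds hold because $U=S$. Since $X_0$ is independent of $Z$, \eqref{eq:power} and \eqref{eq:region} show that user $j$ has power at most
\[
K_{jj}+\lambda_j^2Q\fin(R)^2+o(1)\le P_j+o(1).
\]
Finally,
\[
Y=V+S+X_0=V+q+(B-\delta+\delta D)U.
\]
The stable function $B-\delta+\delta D$ vanishes at every $u_i$ by \eqref{eq:B}. By \eqref{eq:null} and \eqref{eq:read},
\[
Y(u_i)=w_i/M_i+O\bigl(|u_i|^n(1+\|Z\|+\|U\|)\bigr)\pmod 1.
\]
Markov's inequality shows that the error probability tends to zero. Hence $\RR(\fin)\subseteq\CC_Q(H)$.

\begin{rem}
The description lets the transmitters run the unstable filter $1/B$ for $n$ steps. The filter is chosen to take the same value at all the modes, so one common signal cancels the state in every recursion.
\end{rem}

\section{Proofs}\label{sec:proof}
We use two published inequalities. The conditional entropy power inequality \cite{EGK} states that if $G\sim\mathcal N(0,\nu)$ is independent of $(S,L)$, then
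\begin{equation}\label{eq:epi}
e^{2h(S+G|L)}\ge e^{2h(S|L)}+2\pi e\nu.
\end{equation}
Talagrand's inequality \cite{Talagrand} states that a real random variable whose relative entropy with respect to $\mathcal N(0,\nu)$ is $\eta$ can be coupled to an $\mathcal N(0,\nu)$ variable with mean squared difference at most $2\nu\eta$.

\subsection{Two lemmas}
The first lemma is a Gaussian optimality statement of the type in \cite{SGK,GK}. We need a version with equality in the sum term and a single covariance matrix.

\begin{lem}\label{lem:gauss}
Let $X=(X_1,X_2)$ have finite second moments, let $Z\sim\mathcal N(0,N)$ be independent of $(X,T)$, and let $V=X_1+X_2+Z$. There is a matrix $0\preceq K\preceq\E\Cov(X|T)$ with
\[
C(v(K)/N)=I(X;V|T),\qquad C(v_j(K)/N)\ge I(X_j;V|X_{3-j},T),\quad j=1,2.
\]
\end{lem}

\begin{IEEEproof}
For an input law $\mu$ on $\mathbb R^2$, write $r(\mu)=I(X;V)$, $r_j(\mu)=I(X_j;V)$ and $M(\mu)=\E XX^{\mathsf T}$. Let $\pi_0$ be the distribution of the centered conditional law of $X$ given $T$, and let $\Sigma=\E\Cov(X|T)$. Let $\Pi$ be the convex set of distributions $\pi$ on input laws such that
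\[
\int M\,d\pi\preceq\Sigma,\qquad \int r\,d\pi=\int r\,d\pi_0,\qquad \int r_j\,d\pi\le\int r_j\,d\pi_0\quad(j=1,2).
\]

\emph{Compactness.} We use weak topologies. The sets $\{\mu:\tr M(\mu)\le a\}$ are compact, so $\Pi$ is tight by Markov's inequality. The functions $r$, $r_j$ and $w^{\mathsf T}Mw$, $w\in\mathbb R^2$, are nonnegative and lower semicontinuous. On each set $\{\tr M\le a\}$, the function $r=h(V)-h(Z)$ is also upper semicontinuous. Indeed, $\E|V|$ is continuous there, and $\E|V|+\ln2-h(V)$ is the relative entropy of $V$ with respect to the Laplace law.

Since $r\le C(2\tr M/N)$, the function $\epsilon\tr M-r$, set to $+\infty$ when $\tr M=\infty$, is bounded below and lower semicontinuous for each $\epsilon>0$. A limit $\pi$ of members of $\Pi$ therefore satisfies the inequality constraints and
\[
\int r\,d\pi_0-\epsilon\tr\Sigma\le\int r\,d\pi\le\int r\,d\pi_0.
\]
So $\Pi$ is compact, and $\int\tr M\,d\pi$ attains its minimum on $\Pi$. Mixtures of minimizers are minimizers. Every minimizer is carried by centered laws, because centering changes no mutual information.

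\emph{Doubling.} Let $\pi$ be a minimizer. Draw $\omega=(\mu,\tilde\mu)$ from $\pi\otimes\pi$, and run two independent channels with inputs $X\sim\mu$ and $\tilde X\sim\tilde\mu$. Put $X^\pm=(X\pm\tilde X)/\sqrt2$, and define $V^\pm$ and $Z^\pm$ likewise. Let $\pi^+$ be the distribution of the law of $X^+$ given $\omega$, and $\pi^-$ that of the law of $X^-$ given $(\omega,V^+)$. The noise $Z^-$ is independent of $(\omega,X^-,V^+)$. The chain rule gives
\begin{align*}
h(V^+|\omega)+h(V^-|V^+,\omega)&=2h(V|\mu),\\
h(V^+|X_j^+,\omega)+h(V^-|X_j^-,V^+,\omega)&\ge h(V^+,V^-|X_j,\tilde X_j,\omega)=2h(V|X_j,\mu).
\end{align*}
The rotation also preserves the sum of the second-moment matrices. Hence $(\pi^++\pi^-)/2$ belongs to $\Pi$ and is a minimizer. Its laws are centered, so $\E[V^-|V^+,\omega]=0$.

Let $\varphi_\mu$ be the characteristic function of $V$ under $\mu$. Multiplying the last identity by $e^{it(V+\tilde V)}$ and averaging given $\omega$ yields $\varphi_\mu'\varphi_{\tilde\mu}=\varphi_\mu\varphi_{\tilde\mu}'$. Thus two independent draws from a minimizer almost surely have the same largest zero-free interval about $0$, and their characteristic functions agree on it.

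\emph{The output is Gaussian.} Apply this conclusion to the minimizer $\pi/2+\pi^+/4+\pi^-/4$. A draw from $\pi^+$ has output characteristic function $\varphi_\mu(t/\sqrt2)\varphi_{\tilde\mu}(t/\sqrt2)$. Comparing it, and both $\varphi_\mu$ and $\varphi_{\tilde\mu}$, with the function $\varphi$ of a third draw from $\pi$ gives $\varphi(t)=\varphi(t/\sqrt2)^2$ on the zero-free interval. Iteration gives
\[
\varphi(t)=\lim_{m\to\infty}\varphi(2^{-m/2}t)^{2^m}=e^{-\nu t^2/2}
\]
there, where $\nu$ is the output variance. By continuity the interval is all of $\mathbb R$, and $\nu$ is the same for almost every draw.

Take $K=\int M\,d\pi$. Then $\nu=N+v(K)$, so $I(X;V|T)=\int r\,d\pi=C(v(K)/N)$. Also, for every $\kappa$ and with entropies computed under $\pi$,
\[
I(X_1;V|X_2,T)=\int(r-r_2)\,d\pi_0\le\int(r-r_2)\,d\pi\le h(X_1-\kappa X_2+Z)-h(Z).
\]
The Gaussian maximum entropy bound, minimized over $\kappa$, gives $C(v_1(K)/N)$. The case $j=2$ is symmetric.
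\end{IEEEproof}

The second lemma lets us apply \eqref{eq:epi} to noise that is only nearly Gaussian and nearly independent of the state.

\begin{lem}\label{lem:robust}
Let $S$ and $\tilde Z$ have finite second moments. Put $\nu=\E\tilde Z^2>0$ and $\eta=\frac12\ln(2\pi e\nu)-h(\tilde Z|S,L)$. If $G\sim\mathcal N(0,\nu)$ is independent of $(S,L)$, then
\[
\sqrt{I(S;S+\tilde Z|L)+\tfrac12}\ \ge\ \sqrt{I(S;S+G|L)+\tfrac12}-\sqrt\eta.
\]
\end{lem}

\begin{IEEEproof}
Let $\psi_L(y)=-\ln\E[e^{-(y-S)^2/(2\nu)}|L]$. Then $\psi_L\ge0$ and $\psi_L''\le1/\nu$. Taylor's bound at the point $y-\nu\psi_L'(y)$ gives $(\psi_L')^2\le2\psi_L/\nu$. So $\sqrt{\psi_L}$ is Lipschitz with constant $(2\nu)^{-1/2}$.

For each $y$, the function $s\mapsto\exp(\psi_L(y)-(y-s)^2/(2\nu))$ is a probability density with respect to the law of $S$ given $L$. Nonnegativity of relative entropy therefore gives
\[
I(S;S+\tilde Z|L)\ge\E\psi_L(S+\tilde Z)-\tfrac12.
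\]
With $G$ in place of $\tilde Z$ this density is the true posterior, and equality holds. By Talagrand's inequality, applied conditionally on $(S,L)$, we may couple $G$ to $\tilde Z$ so that $\E(G-\tilde Z)^2\le2\nu\eta$, keeping $G$ independent of $(S,L)$. The claim follows from the triangle inequality in $L^2$, applied to $\sqrt{\psi_L(S+\tilde Z)}$ and $\sqrt{\psi_L(S+G)}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{sec:outer}
The inner bound was proved in Section~\ref{sec:hybrid}.

{\bf Outer bound.} We allow three descriptions, and put $J=(J_0,J_1,J_2)$, $H=H_0+H_1+H_2$ and $y=e^{-H}$. Consider codes with $n\to\infty$, vanishing error probability, and rates tending to $(R_1,R_2)$.

Let $V_k=Y_k-S_k$ and $T_k=(S^n,Y^{k-1})$. The input $X_{j,k}$ is a function of $(W_j,T_k)$. Hence
\begin{align*}
I(W;Y^n|S^n)&=\sum_k\bigl(h(V_k|T_k)-h(Z_k)\bigr),\\
I(W_1;Y^n|W_2,S^n)&\le\sum_k\bigl(h(V_k|X_{2,k},T_k)-h(Z_k)\bigr).
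\end{align*}
Let $\iota$ be an independent uniform time index and $T=(\iota,T_\iota)$. Symbols without a time index now refer to time $\iota$. Fano's inequality, together with the fact that $W$ has entropy $nR+o(n)$, gives
\begin{equation}\label{eq:fano}
I(X;V|T)=R+o(1),\qquad I(X_j;V|X_{3-j},T)\ge R_j-o(1).
\end{equation}
Let $K_n$ be given by Lemma~\ref{lem:gauss}, and let $\Gamma_n=\E XX^{\mathsf T}$. Along a subsequence, $K_n\to K$ and $\Gamma_n\to\Gamma$, where
\[
K,\Gamma\in\KK,\qquad K\preceq\Gamma,\qquad (R_1,R_2)\in\Pent(K),\qquad N+v(K)=Ne^{2R}.
\]
Put $A=\sqrt{v(\Gamma-K)}$. Since $\Gamma-K\succeq0$ and $K_n\preceq\E\Cov(X|T)$,
\begin{equation}\label{eq:A}
A\le\sqrt{P_1-K_{11}}+\sqrt{P_2-K_{22}},\qquad \E\bigl(\E[X_1+X_2|T]\bigr)^2\le A^2+o(1).
\end{equation}

Let $L=(\iota,J,S^{\iota-1})$ and $\hat S=\E[S|L]$. Then
\begin{equation}\label{eq:hS}
h(S|L)=\tfrac1nh(S^n|J)\ge\tfrac12\ln(2\pi eQy^2).
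\end{equation}
So $\E(S-\hat S)^2\ge Qy^2$, and $\E\hat S^2\le Q(1-y^2)$. The inputs at time $k$ are functions of $(J,S^{k-1},W,Z^{k-1})$, and $(W,Z^{k-1})$ is independent of $S^n$. Thus $\E[(X_1+X_2)S]=\E[(X_1+X_2)\hat S]$. As $\hat S$ is a function of $T$, \eqref{eq:A} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Y}
\E Y^2\le Ne^{2R}+A^2+Q+2A\sqrt{Q(1-y^2)}+o(1).
\end{equation}
The same independence, with \eqref{eq:epi} and \eqref{eq:hS}, gives
\[
\tfrac1nh(Y^n|W)\ge\tfrac1n\sum_kh(Y_k|W,J,S^{k-1},Z^{k-1})=h(S+Z|L)\ge\tfrac12\ln\bigl(2\pi e(N+Qy^2)\bigr).
\]
Fano's inequality and the maximum entropy bound give
\begin{equation}\label{eq:fano2}
R\le\tfrac12\ln(2\pi e\,\E Y^2)-\tfrac1nh(Y^n|W)+o(1).
\end{equation}
Combining the last three displays,
\[
e^{2R}(N+Qy^2)\le Ne^{2R}+Qy^2+\bigl(A+\sqrt{Q(1-y^2)}\bigr)^2.
\]
This says that $A\ge\sqrt Q\,\fout(R)$. With \eqref{eq:A}, it proves $(R_1,R_2)\in\RR(\fout)$.

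{\bf The gap.} The bounds agree unless $0<H<R$. In that case choose $R'>H$ with $\fin(R')=\fout(R)=:f$. This is possible because $\fin$ increases continuously from $0$ to $\infty$ on $[H,\infty)$. Put
\[
x=e^{-R'},\qquad \delta=\frac{y-x}{1-xy},\qquad t=x\delta,\qquad w=\sqrt{1-\delta^2}.
\]
Then
\[
y=\frac{x+\delta}{1+t},\qquad \sqrt{1-y^2}=\frac{w\sqrt{1-x^2}}{1+t},\qquad f=\frac{\delta\sqrt{1-x^2}}{x}.
\]
The equation $\fout(R)=f$ reads $e^{2R}y^2=1+f^2+2f\sqrt{1-y^2}$. Substitution yields
\[
e^{2(R-R')}-1=\frac{t}{(x+\delta)^2}\,(1-x^2)\,w\bigl(2(1+t)-(2+t)w\bigr).
\]
The right side is nonnegative. Use $t\le(x+\delta)^2/4$ and $t\le x$, and maximize the quadratic in $w$, to get
\[
e^{2(R-R')}-1\le\frac{(1-t^2)(1+t)^2}{4(2+t)}\le\frac3{16}.
\]
The last step follows from $5t-8t^3\le2$ on $[0,1]$. Scaling the pair down to sum $R'$, with the same $K$, gives a point of $\RR(\fin)$. \hfill$\blacksquare$

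\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:thr}
A code for an arbitrary state also works for a Gaussian state. All the sufficiency statements therefore follow from Section~\ref{sec:arb} and the inclusion $\RR(\fout)\subseteq\Oz$.

Suppose that a Pareto-optimal point of $\Oz$ is achievable, and keep the notation of Section~\ref{sec:outer}. By \eqref{eq:pareto}, $K_{jj}=P_j$ for both $j$. So $A=0$ and $\fout(R)=0$, which means $R\le H_0+H_1+H_2$. This proves (a) and the necessity of the third condition in (b).

For the other two conditions we first derive a bound valid for every achievable pair. By symmetry it is enough to consider $H'=H_0+H_2$, and we may assume that it is finite. Put $J'=(J_0,J_2)$ and $L'=(\iota,J',S^{\iota-1})$. Let $\kappa$ attain the minimum defining $v_1(\Gamma)$, and put $\tilde Z_k=X_{1,k}-\kappa X_{2,k}+Z_k$. Then
\[
S_k+\tilde Z_k=Y_k-(1+\kappa)X_{2,k}
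\]
is a function of $(W,Y^n,J',S^{k-1})$. Since $h(Y^n|W,S^n)=h(Z^n)$ and $W$ is independent of $S^n$,
\begin{align*}
h(Y^n|W)\ge h(Y^n|W,J')&=h(Z^n)+I(S^n;W,Y^n|J')\\
&=h(Z^n)+\sum_kI(S_k;W,Y^n|J',S^{k-1})\\
&\ge h(Z^n)+nI(S;S+\tilde Z|L').
\end{align*}
By \eqref{eq:fano2},
\begin{equation}\label{eq:side}
R\le\tfrac12\ln(\E Y^2/N)-I(S;S+\tilde Z|L')+o(1).
\end{equation}
We also have
\begin{equation}\label{eq:side2}
\E\tilde Z^2\to N+v_1(\Gamma),\qquad h(S|L')\ge\tfrac12\ln(2\pi eQe^{-2H'}).
\end{equation}

Now let $R=C^*$. Then $K=K^*$ and $R_j=R_j^*$. The matrix $\Gamma-K\succeq0$ has zero diagonal, so $\Gamma=K^*$ and $\E\tilde Z^2\to Ne^{2R_1^*}$. Since $(S,L')$ is a function of $T$, \eqref{eq:fano} gives
\[
h(\tilde Z|S,L')\ge h(V|X_2,T)\ge\tfrac12\ln(2\pi eNe^{2R_1^*})-o(1).
\]
Thus Lemma~\ref{lem:robust} applies with $\eta\to0$. Together with \eqref{eq:epi} and \eqref{eq:side2}, it gives
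\[
I(S;S+\tilde Z|L')\ge C\bigl(Qe^{-2H'-2R_1^*}/N\bigr)-o(1).
\]
By \eqref{eq:Y} with $A=0$, the first term on the right of \eqref{eq:side} is at most $C^*+C(Qe^{-2C^*}/N)+o(1)$. Therefore
\[
C\bigl(Qe^{-2H'-2R_1^*}/N\bigr)\le C\bigl(Qe^{-2C^*}/N\bigr).
\]
As $Q>0$, this is $H_0+H_2\ge C^*-R_1^*=R_2^*$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:arb}}
Achievability was proved in Section~\ref{sec:arb}. Conversely, a pair that is achievable for an arbitrary state is achievable for a Gaussian state of every variance. By Section~\ref{sec:outer}, it lies in $\Oz$ and satisfies $\sqrt Q\fout(R)\le\sqrt{P_1}+\sqrt{P_2}$ for all $Q$. Hence $R\le H_0+H_1+H_2$, which proves the formula for $\CC_{\rm arb}(H)$.

For the sum capacity, use $I(S;S+\tilde Z|L')\ge h(S|L')-h(\tilde Z)$ in \eqref{eq:side}. By \eqref{eq:Y} and \eqref{eq:side2}, and because $A\le\sqrt{P_1}+\sqrt{P_2}$,
\[
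R\le H_0+H_2+C(v_1(\Gamma)/N)+O(Q^{-1/2})\qquad(Q\to\infty).
\]
The symmetric bound holds with the same $\Gamma$, which depends on $Q$. Let $\Gamma_\infty\in\KK$ be a limit point as $Q\to\infty$, and put $a_j=C(v_j(\Gamma_\infty)/N)$. Then $(R_1,R_2)\in\Pent(\Gamma_\infty)$, and $R$ is at most each of
\[
a_1+a_2,\qquad a_1+H_0+H_2,\qquad a_2+H_0+H_1,\qquad H_0+H_1+H_2.
\]
So $R\le\min(a_1,H_0+H_1)+\min(a_2,H_0+H_2)$. Split $R$ as $R_1'+R_2'$ with $0\le R_j'\le\min(a_j,H_0+H_j)$. The pair $(R_1',R_2')$ lies in $\Pent(\Gamma_\infty)$ and satisfies \eqref{eq:private}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:quad}}
At $\rho^*$, the sum of the first two bounds in \eqref{eq:pent} has negative derivative in $\rho$, and the third bound has positive derivative. By the implicit function theorem, $C^*$ is smooth in $(P_1,P_2)$, and $\beta_j$ is a convex combination of the derivatives of these two expressions in $P_j$. Both derivatives are positive, so $\beta_j>0$.

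For small $A\ge0$ define the continuous function
\[
\Phi(A)=\max_{d_1,d_2\ge0,\ d_1+d_2=A}C^*(P_1-d_1^2,P_2-d_2^2)=C^*-\frac{\beta_1\beta_2}{\beta_1+\beta_2}A^2+o(A^2).
\]
Let $f$ be $\fin$ or $\fout$. For $H$ slightly below $C^*$, the largest sum rate $R_f$ in $\RR(f)$ lies in $[H,C^*]$ and satisfies $R_f=\Phi(\sqrt Qf(R_f))$. For both choices of $f$,
\[
f(R)=(1+o(1))\frac{R-H}{\sqrt{1-e^{-2C^*}}}
\]
uniformly for $R\in[H,C^*]$ as $H\uparrow C^*$. Consequently
\[
C^*-R_f=\Bigl(\frac{\beta_1\beta_2}{\beta_1+\beta_2}\cdot\frac{Q}{1-e^{-2C^*}}+o(1)\Bigr)(R_f-H)^2.
\]
In particular $(R_f-H)/(C^*-H)\to1$. By Theorem~\ref{thm:bounds}, $C_{\rm sum}(H)$ lies between the two values of $R_f$, and the claim follows. \hfill$\blacksquare$

\section{Conclusions}\label{sec:conclude}
For the two-user Gaussian MAC with feedback and strictly causal state information, one nat of common advance description per nat of message removes the effect of any interference sequence. At Pareto-optimal points of Ozarow's region no smaller rate suffices, even against arbitrarily weak Gaussian interference. Two questions remain open: closing the gap in Theorem~\ref{thm:bounds} when $0<H<R_1+R_2$, and finding the whole region with private descriptions. The converses here do not cover transmitters that also see the current state, or descriptions that depend on the messages.

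\end{document}
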